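# An Optimal Approximation Algorithm for Feature Selection Based on the Exclusive Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exclusive lasso is a convex substitute for choosing one feature from each group. We show that, after rounding, it attains the best approximation ratio possible in polynomial time. Suppose that the correlation matrix of the features has smallest eigenvalue at least $\gamma$, and that $s$ features per group may be returned. The algorithm then explains, up to an arbitrarily small loss, a fraction $\min\{1,s\gamma\}$ of the variance explained by the best model with one feature per group. When $s\gamma<1$, any larger fraction is NP-hard to achieve. The same threshold holds for best subset selection and for matroid constraints. For $s=1$, earlier spectral guarantees were $1-e^{-\gamma}$ for subset selection and $O(\gamma^2)$ for groups and matroids. A proximal point algorithm extends our guarantees to high-dimensional designs, for which only sparse eigenvalues are positive.

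**AMS classification:** 90C25; 90C27; 68W25; 68Q17

## 1. Introduction

Let $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ be a feature matrix and $b\in\mathbb R^m$ a response. We study the selection problem
$$
R^*:=\max_{x\in\mathbb R^n}\ \big\{G(x):=\|b\|^2-\|Ax-b\|^2\ \mid\ \operatorname{supp}(x)\in\mathcal I\big\},\tag{1}
$$
where $\mathcal I$ is the family of independent sets of a matroid of rank $k$. In *one-per-group selection*, the features are partitioned into groups $g_1,\dots,g_k$, and at most one feature of each group may be used. In *best subset selection*, any $k$ features may be used. The variance explained by a set $S$ is $R(S):=\max\{G(x)\mid \operatorname{supp}(x)\subseteq S\}$. Since $R(S)$ is unchanged by column scaling, we assume $\|a_i\|=1$ throughout.

The usual convex substitute for one-per-group selection is the exclusive lasso model [28]
$$
v(\lambda):=\min_{x\in\mathbb R^n}\ \Big\{h(Ax)-\langle c,x\rangle+\lambda\sum_{j=1}^k\|x_{g_j}\|_1^2\Big\},\tag{2}
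$$
with a smooth convex loss $h$. Lin, Yuan, Sun and Toh [18] developed a proximal point and Newton method that solves large instances of (2) quickly. Obozinski and Bach [20] showed that the regularizer is the tightest convex relaxation of the one-per-group structure, and statistical guarantees appear in [7, 16]. However, a solution of (2) may use many features in a group. It is therefore natural to ask how good a selection can be extracted from it, and whether another tractable method could do better.

The known guarantees for (1) come from greedy methods and local search. Let $\gamma_r$ be the smallest eigenvalue among the principal submatrices of $A^TA$ of order at most $r$. For best subset selection, Das and Kempe [10] proved that forward regression attains the ratio $1-e^{-\gamma_{2k}}$. For matroids, the bound of Chen, Feldman and Karbasi [8] gives $(\gamma_{2k}/(1+\gamma_{2k}))^2$. The spectral bounds of Fujii [14] and of Thiery and Ward [26] are also at most quadratic in the eigenvalue. Some of these results hold more generally in terms of a submodularity ratio; our comparisons concern their spectral forms. Axiotis and Sviridenko [6] approach the best $k$-sparse fit using a number of features linear in $k$ and in a restricted condition number. Hardness results for sparse regression include [9, 12, 19]. To our knowledge, no matching upper and lower bounds in terms of the eigenvalue were known.

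Write $\mathcal I_s$ for the family of unions of $s$ members of $\mathcal I$. In our two examples, it allows $s$ features per group and $sk$ features in total, respectively. This paper makes three contributions.

1. Suppose that $A^TA\succeq\gamma I$, where $\gamma=0$ is allowed. By rounding the solution of one convex problem of exclusive lasso type, we obtain $\hat x$ with support in $\mathcal I_s$ such that
$$
\|A\hat x-b\|^2\le\|Ax-b\|^2+(1/s-\gamma)^+\|x\|^2\quad\text{for every $x$ feasible for (1)},
$$
in expectation and up to an arbitrarily small error. If $x^*$ solves (1) and $\rho:=\|Ax^*\|^2/\|x^*\|^2$, the approximation ratio is
$$
\frac{\rho}{\rho+(1/s-\gamma)^+}\ \ge\ \min\{1,s\gamma\}.\tag{3}
$$

2. For all $s$, all $\gamma<1/s$ and all $\rho>\gamma$, it is NP-hard to improve on (3). This holds for both one-per-group and best subset selection. In particular, $1/\gamma$ is the threshold for the factor by which the model must be enlarged to match $R^*$. For least squares, we also show that the integrality gap of (2) and the corresponding hardness threshold both equal $1+1/(2\lambda)$.

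3. If only $\gamma_{tk}\ge\gamma$ is known, a proximal point algorithm attains a ratio that tends to $\min\{1,s\gamma\}$ as $t\to\infty$. Under the hypothesis $\gamma_{2k}\ge\gamma$ of [10], and with $s=1$, its ratio in both examples is
$$
\alpha(\gamma):=1-\frac{2(1-\gamma)}{1+\sqrt{1-\gamma^2}}.\tag{4}
$$
This exceeds $1-e^{-\gamma}$ and is at least $25\gamma/27$.

The ratios for $s=1$ are collected below. In every row, $\gamma+\varepsilon$ is NP-hard.

| Constraint | Earlier, $\gamma_{2k}\ge\gamma$ | Here, $\gamma_{2k}\ge\gamma$ | Here, $\gamma_{tk}\ge\gamma$ and $t\to\infty$ |
|---|---|---|---|
| At most $k$ features | $1-e^{-\gamma}$ | $\alpha(\gamma)$ | $\gamma$ |
| One per group | $O(\gamma^2)$ | $\alpha(\gamma)$ | $\gamma$ |
| General matroids | $O(\gamma^2)$ | $\gamma/(1+\gamma)$ | $\gamma$ |

Several of our tools are known. Extracting $\gamma I$ from $A^TA$ and convexifying it is the perspective relaxation [13], whose randomized rounding was studied in [22, 27]. Sparsification by unbiased sampling is Maurey's argument; see [25], which essentially contains the case $\gamma=0$ of our first bound for a cardinality constraint. We sample from maximum entropy distributions, as in [5], and control their covariance through the log-concavity theorem of [1].

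Section 2 develops the rounding procedure and proves (3). Section 3 treats sparse eigenvalues, Section 4 proves the lower bounds, and Section 5 states what remains open.

**Notation and preliminaries.** Let $z^+=\max\{z,0\}$, $\beta=A^Tb$ and $R_1=\max_i\beta_i^2$. We assume that $\beta\ne0$ and that the matroid has no loops, so $0<R_1\le R^*$. Every solution of (1) satisfies $\beta^Tx^*=\|Ax^*\|^2=R^*$. The input consists of the rational data $A^TA$, $\beta$, $\|b\|^2$ and an independence oracle. The positive integers $s,t$ and the rationals $\gamma\in[0,1)$, $\varepsilon>0$ are fixed constants.

Let $\mathcal B$ be the base polytope of the matroid. With the convention $0/0=0$, define
$$
\Delta(y):=\min_{\theta\in\mathcal B}\ \sum_{i=1}^n\frac{y_i^2}{\theta_i}.\tag{5}
$$
For one-per-group selection, $\Delta(y)=\sum_j\|y_{g_j}\|_1^2$ is the exclusive lasso regularizer. For best subset selection, it is the squared $k$-support norm [3]. In general $\Delta$ is convex, even and homogeneous of degree two, and $\|y\|^2\le\Delta(y)\le n\|y\|^2$. Thus $\sqrt\Delta$ is a norm. If $\operatorname{supp}(y)\in\mathcal I$, then $\Delta(y)=\|y\|^2$.

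We put
$$
M:=A^TA-\gamma I,\qquad \Psi_\lambda(y):=2\beta^Ty-y^TMy-\lambda\Delta(y).
$$
On $\operatorname{supp}(y)$, the minimizer in (5) is the lexicographically optimal base for the weights $|y_i|$, which is computable exactly in polynomial time [15, 17]. Hence the concave maximization problems below can be solved to any prescribed accuracy by the ellipsoid method [17]. Standard facts on matroid polytopes and matroid union are taken from [24, Chapters 40 and 42].

## 2. A rounding procedure for exclusive lasso models

### 2.1. The integrality gap of the exclusive lasso model

We begin with one feature per group, where the rounding is elementary. Let $v_1(\lambda)$ be the optimal value of (2) when $x$ may have at most one nonzero entry in each group.

**Proposition 2.1.** *If $\nabla h$ is $\ell$-Lipschitz, then*
$$
v(\lambda)\le v_1(\lambda)\le v(\lambda+\ell/2).
$$
*A one-per-group vector meeting the upper bound can be computed deterministically from a solution of (2) with parameter $\lambda+\ell/2$. For $h=\frac12\|\cdot-b\|^2$ and $c=0$, the supremum of $v_1(\lambda)/v(\lambda)$ over all instances is $1+1/(2\lambda)$.*

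*Proof.* Let $y$ be such a solution. Independently in each group with $y_{g_j}\ne0$, draw $i\in g_j$ with probability $|y_i|/\|y_{g_j}\|_1$, and set $\hat y_i=\operatorname{sign}(y_i)\|y_{g_j}\|_1$. Set all other entries to zero. Then $\mathbb E\hat y=y$, $\Delta(\hat y)=\Delta(y)$, and
$$
\mathbb E\|A(\hat y-y)\|^2=\sum_j\big(\|y_{g_j}\|_1^2-\|A_{g_j}y_{g_j}\|^2\big)\le\Delta(y).
$$
The quadratic upper bound for $h$ at $Ay$ gives $\mathbb Eh(A\hat y)\le h(Ay)+\frac\ell2\Delta(y)$, which proves the upper bound. The method of conditional expectations, applied to this quadratic, removes the randomness. The lower bound is immediate.

For least squares the loss is nonnegative, so $v(\lambda+\frac12)\le(1+\frac1{2\lambda})v(\lambda)$. To see that this factor is sharp, take $b=e_0$ and let group $j$ consist of the two vectors $\delta e_0\pm\sqrt{1-\delta^2}\,e_j$. With $\lambda'=\lambda+(1-\delta^2)/2$,
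$$
v_1(\lambda)=\frac{\lambda'}{2\lambda'+k\delta^2},\qquad v(\lambda)\le\frac{\lambda}{2\lambda+k\delta^2},
$$
where the second bound uses equal coefficients on all features. Let $k\to\infty$ and then $\delta\to0$. ∎

### 2.2. Rounding under a matroid constraint

Consider a loopless matroid on a set $F$. For $\omega\in\mathbb R^F$, let $\mu_\omega$ be the distribution on its bases with $\mu_\omega(S)\propto\exp(\sum_{i\in S}\omega_i)$. Let $p>0$ and $\Sigma$ be the mean and covariance of the indicator vector of $S\sim\mu_\omega$. We use two published results.

- The polynomial $Z(z)=\sum_{S\text{ base}}\prod_{i\in S}z_i$ is log-concave on the positive orthant [1].
- One can sample from $\mu_\omega$ within total variation distance $\delta$ in time polynomial in $|F|$, $\|\omega\|_\infty$ and $\log(1/\delta)$ [2].

At $z_i=e^{\omega_i}$, differentiation gives $\operatorname{Diag}(z)\nabla^2\log Z(z)\operatorname{Diag}(z)=\Sigma-\operatorname{Diag}(p)$. Hence $\Sigma\preceq\operatorname{Diag}(p)$, and the matrix
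$$
K:=I-\operatorname{Diag}(p)^{-1/2}\,\Sigma\,\operatorname{Diag}(p)^{-1/2}\quad\text{satisfies}\quad 0\preceq K\preceq I,\quad K_{ii}=p_i.\tag{6}
$$

**Proposition 2.2.** *Let $q$ be a point of the base polytope and let $\eta,\delta\in(0,1)$. In time polynomial in the input size, $1/\eta$ and $\log(1/\delta)$, one can find $\omega$ such that $p\ge q/(1+\eta)$ with probability at least $1-\delta$.*

*Proof.* For each element choose a base containing it, and let $q^0$ be the average of their indicator vectors. Put $q'=(q+\eta q^0)/(1+\eta)$ and $\zeta=\eta/(2|F|)$. It suffices to achieve $\|p-q'\|\le\zeta$.

The function $\psi(\omega)=\log Z(e^\omega)-\omega^Tq'$ is nonnegative, because $q'$ is a convex combination of bases. Moreover $\psi(0)\le|F|$, $\nabla\psi=p-q'$ and $\nabla^2\psi=\Sigma\preceq I$. Starting from $\omega=0$, use sampling to compute $d$ with $\|d-\nabla\psi(\omega)\|\le\zeta/4$. Stop if $\|d\|\le3\zeta/4$. Otherwise replace $\omega$ by $\omega-d$, which decreases $\psi$ by at least
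$$
\|d\|^2/2-\zeta\|d\|/4\ge3\zeta^2/32.
$$
There are thus $O(|F|/\zeta^2)$ steps, and $\|\omega\|_\infty$ stays polynomially bounded. Hoeffding's inequality and a union bound control the sampling errors. ∎

The family $\mathcal I_s$ is a matroid with a polynomial-time independence oracle. Its rank function is $S\mapsto\min_{T\subseteq S}\{|S\setminus T|+s\operatorname{rank}(T)\}$. Consequently, for $\theta\in\mathcal B$, the vector $(\min\{1,s\theta_i\})_i$ lies in its independence polytope. This justifies the following procedure.

> **Algorithm 1: Rounding**
>
> **Input:** $y\in\mathbb R^n$ and $\eta,\delta\in(0,1)$.
>
> **Step 1.** Compute a minimizer $\theta$ in (5), and a point $q$ of the base polytope of $\mathcal I_s$ with $q_i\ge\min\{1,s\theta_i\}$ for all $i$.
>
> **Step 2.** Let $O=\{i\mid s\theta_i\ge1\}$. Contract $O$ in $\mathcal I_s$ and delete the loops. Call the remaining ground set $F$.
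>
> **Step 3.** Apply Proposition 2.2 to $q_F$ and draw $S'\sim\mu_\omega$, keeping the sum of the failure probability and the sampling error below $\delta$.
>
> **Output:** $S=O\cup S'\in\mathcal I_s$ and the least squares fit on $S$.

Since $q_i=1$ on $O$, every base in a convex decomposition of $q$ contains $O$. Thus $q_F$ lies in the base polytope of the minor, and $q_i=\theta_i=y_i=0$ outside $O\cup F$.

We call $L\ge1$ *admissible* if, for every distribution $\mu_\omega$ on a loopless minor of $\mathcal I$ or $\mathcal I_s$ and every $u\in\mathbb R^F$,
$$
\langle M_{FF},UKU\rangle\ge-(L-1)\|u\|^2,\qquad U:=\operatorname{Diag}(u).\tag{7}
$$
By (6), $L=1$ is admissible whenever $M\succeq0$.

**Proposition 2.3.** *Let $L$ be admissible and put $\Lambda=\max\{\gamma,L/s\}$. The output of Algorithm 1 satisfies*
$$
\mathbb E R(S)\ge\Psi_{(1+\eta)\Lambda}(\tau y)-\delta\|b\|^2\qquad\text{for all }\tau\in\mathbb R.
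$$

*Proof.* Since $0\le R\le\|b\|^2$, the errors in Step 3 cost at most $\delta\|b\|^2$. We may therefore assume that the sampling is exact and that $p_i\ge s\theta_i/(1+\eta)$ on $F$.

Define $\hat y_i=y_i$ on $O$, $\hat y_i=y_i/p_i$ on $S'$, and $\hat y_i=0$ elsewhere. Put $u_i=y_i/\sqrt{p_i}$ for $i\in F$. Then $\mathbb E\hat y=y$ and $\mathbb E\|\hat y\|^2=\|y_O\|^2+\|u\|^2$. The covariance of $\hat y$ is $U(I-K)U$ on $F\times F$ and zero elsewhere. As $M_{ii}=1-\gamma$, (7) gives
$$
\langle M,\operatorname{Cov}\hat y\rangle\le(L-\gamma)\|u\|^2,\qquad \|u\|^2\le\frac{1+\eta}{s}\sum_{i\in F}\frac{y_i^2}{\theta_i}.\tag{8}
$$
Using $\theta_i\le1$ on $O$, we obtain
$$
\begin{aligned}
\mathbb E\|A\hat y\|^2&=y^TMy+\langle M,\operatorname{Cov}\hat y\rangle+\gamma\,\mathbb E\|\hat y\|^2\\
&\le y^TMy+\gamma\|y_O\|^2+L\|u\|^2\\
&\le y^TMy+(1+\eta)\Lambda\,\Delta(y).
\end{aligned}
$$
Now take expectations in $R(S)\ge G(\tau\hat y)=2\tau\beta^T\hat y-\tau^2\|A\hat y\|^2$. ∎

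### 2.3. The approximation guarantee

**Theorem 2.4.** *Suppose that $A^TA\succeq\gamma I$. For every matroid, a randomized polynomial-time algorithm returns $S\in\mathcal I_s$ such that*
$$
\mathbb ER(S)\ge G(x)-(1/s-\gamma)^+\|x\|^2-\varepsilon R^*\tag{9}
$$
*for every $x$ feasible for (1). In particular, if $x^*$ solves (1) and $\rho=\|Ax^*\|^2/\|x^*\|^2$, then*
$$
\mathbb ER(S)\ge\Big(\frac{\rho}{\rho+(1/s-\gamma)^+}-\varepsilon\Big)R^*\ge\big(\min\{1,s\gamma\}-\varepsilon\big)R^*.
$$

*Proof.* We may assume $\varepsilon<1$. Take $L=1$, so that $\Lambda-\gamma=(1/s-\gamma)^+$. For feasible $x$ we have $\Psi_\Lambda(x)=G(x)-(\Lambda-\gamma)\|x\|^2$. Let $V\in[0,R^*]$ be the maximum of this expression over feasible $x$.

The function $\Psi_\Lambda$ is concave. Maximize it over $\mathbb R^n$ to accuracy $\varepsilon R_1/3$, obtaining $y$ with $\Psi_\Lambda(y)\ge V-\varepsilon R_1/3$. Run Algorithm 1 with $\eta=\varepsilon/3$ and $\delta=\varepsilon R_1/(3\|b\|^2)$. Because $M\succeq0$,
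$$
\Psi_{(1+\eta)\Lambda}\Big(\frac y{1+\eta}\Big)\ge\frac{\Psi_\Lambda(y)}{1+\eta}\ge V-\frac{2\varepsilon}3R^*.
$$
Proposition 2.3 now gives (9).

For the second statement, observe that
$$
\Psi_\Lambda(\tau x^*)=R^*\Big[2\tau-\tau^2\Big(1+\frac{\Lambda-\gamma}{\rho}\Big)\Big].
$$
Maximize over $\tau$ and use $\rho\ge\gamma$. ∎

**Remark 1.** The case $\gamma=0$ requires no assumption on $A$. For one-per-group selection, the convex problem is then the ordinary least squares model (2) with $\lambda=1/(2s)$, so no tuning is needed. Since $\rho\ge\gamma_k$, the ratio for $s=1$ is at least $\gamma_k/(1+\gamma_k)$ for every matroid.

**Remark 2.** For best subset selection, $\mathcal I_s$ is the uniform matroid of rank $\min\{n,sk\}$. The proof then applies to any rational $s\ge1$ for which $sk$ is an integer.

## 3. A proximal point algorithm for high-dimensional designs

When $n>m$, the matrix $A^TA$ is singular. In this section we assume only that
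$$
\gamma_{tk}\ge\gamma>0,\qquad t\ge\max\{2,s\}.\tag{10}
$$
The matrix $M$ may now be indefinite, which affects both the rounding and the optimization.

### 3.1. Consequences of the sparse eigenvalue condition

We shall use the following form of Oliveira's transfer principle [21]:
$$
z^TMz\ge-\frac{\|z\|_1^2}{tk-1}\qquad\text{for all }z\in\mathbb R^n.\tag{11}
$$
To verify it, consider the random vector that equals $\operatorname{sign}(z_i)\|z\|_1e_i$ with probability $|z_i|/\|z\|_1$. The average $\bar z$ of $tk$ independent copies is $tk$-sparse, so
$$
0\le\mathbb E\,\bar z^TM\bar z=\Big(1-\frac1{tk}\Big)z^TMz+\frac{(1-\gamma)\|z\|_1^2}{tk}.
$$

A *partition matroid* imposes an upper bound on the number of features taken from each group. Both of our main examples are partition matroids.

**Proposition 3.1.** *Assume (10).*

1. *For every matroid, $L=1+s/(t-1)$ is admissible.*
2. *For every $\zeta>0$ there is $k_0$, depending only on $\zeta$, such that $L=1+\zeta$ is admissible for all partition matroids of rank $k\ge k_0$.*

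*Proof.* (1) Write $K=\sum_jz_jz_j^T$. Since $\sum_ip_i\le sk$ and $K_{ii}=p_i$, the Cauchy–Schwarz inequality gives
$$
\sum_j\|Uz_j\|_1^2\le sk\sum_j\sum_i\frac{u_i^2(z_j)_i^2}{p_i}=sk\|u\|^2.
$$
Apply (11) to each $Uz_j$ and use $k/(tk-1)\le1/(t-1)$.

(2) All the minors in question are partition matroids, so different groups are independent under $\mu_\omega$. Let $i\ne j$ belong to a group of capacity $r$. Then $\Sigma_{ij}$ has the sign of $\mathsf e_r\mathsf e_{r-2}-\mathsf e_{r-1}^2$, where $\mathsf e_r$ is the elementary symmetric polynomial in the other weights of that group. This is nonpositive by Newton's inequalities. Hence $K$ is entrywise nonnegative.

Choose a polynomial $\varphi(x)=\sum_rc_rx^r$ with $|\varphi(x)^2-x|\le\zeta/4$ on $[0,1]$, and put $H=\sum_r|c_r|$. The entries of $\varphi(K)$ are bounded in absolute value by those of $N=\sum_r|c_r|K^r$, and $\|N\|\le H$ by (6). The columns $z_j$ of $\varphi(K)$ therefore satisfy
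$$
\sum_j\|Uz_j\|_1^2\le\big\|N|u|\big\|^2\le H^2\|u\|^2.
$$
By (11), $\langle M_{FF},U\varphi(K)^2U\rangle\ge-H^2\|u\|^2/(tk-1)$.

The matrix $UM_{FF}U$ is a difference of two positive semidefinite matrices with traces $\|u\|^2$ and $\gamma\|u\|^2$. Its nuclear norm is thus at most $2\|u\|^2$. Replacing $\varphi(K)^2$ by $K$ changes the inner product by at most $\zeta\|u\|^2/2$. Any $k_0\ge2H^2/\zeta$ will do. ∎

**Proposition 3.2.** *Assume (10), let $L$ be admissible, and put $\kappa=(L-\gamma)/(t-1)$. For every $x$ feasible for (1) and every $y\in\mathbb R^n$,*
$$
(x-y)^TM(x-y)\ge-\kappa\Delta(y).
$$

*Proof.* Take the vector $\hat y$ from the proof of Proposition 2.3 with $s=1$, and let $\bar y$ be the average of $t-1$ independent copies. The vector $x-\bar y$ is $tk$-sparse. By (8),
$$
0\le\mathbb E\,(x-\bar y)^TM(x-\bar y)\le(x-y)^TM(x-y)+(1+\eta)\kappa\Delta(y).
$$
Let $\eta\to0$. ∎

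### 3.2. A proximal point algorithmic framework

Given $L$, define
$$
\Lambda=\max\{\gamma,L/s\},\qquad\kappa=\frac{L-\gamma}{t-1},\qquad\lambda=\Lambda+\sqrt{\Lambda^2-\gamma\Lambda+\gamma\kappa},\tag{12}
$$
and let $\bar R=skR_1/\gamma$. Note that $\lambda>\Lambda\ge\gamma$.

> **Algorithm 2: A proximal point algorithm for (1)**
>
> **Input:** $\eta\in(0,1)$. Set $y=0$.
>
> **Step 1.** Find $z$ maximizing $\Psi_\lambda(z)-\gamma\|z-y\|^2$ to accuracy $\eta^2\bar R/2$.
>
> **Step 2.** If the value at $z$ exceeds $\Psi_\lambda(y)+\eta^2\bar R/2$, set $y\leftarrow z$ and return to Step 1.
>
> **Step 3.** Apply Algorithm 1 to $y$ with parameters $\eta$ and $\delta=\eta R_1/\|b\|^2$.

The proximal term cancels the negative curvature of $M$. Indeed, Step 1 is equivalent to the convex problem
$$
\min_z\ \Big\{\tfrac12\|Az-b\|^2-\langle\gamma y,z\rangle+\tfrac\lambda2\Delta(z)\Big\}.
$$
For one-per-group selection, this is model (2) with $c=\gamma y$, which is the form treated in [18].

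**Theorem 3.3.** *Assume (10). In (12), take $L=1$ for a partition matroid and $L=1+s/(t-1)$ for a general matroid. Then a randomized polynomial-time algorithm returns $S\in\mathcal I_s$ with*
$$
\mathbb ER(S)\ge\big(1-(1-\gamma/\lambda)^2-\varepsilon\big)R^*.
$$
*In both cases, $1-(1-\gamma/\lambda)^2\to\min\{1,s\gamma\}$ as $t\to\infty$.*

*Proof.* The ratio is continuous in $L$. For a partition matroid we may therefore replace $L=1$ by $1+\zeta$ with $\zeta$ small, and solve (1) by enumeration if $k<k_0$. By Proposition 3.1, we can thus assume that $L$ is admissible. We run Algorithm 2. Constants in $O(\cdot)$ depend only on $\gamma,s,t,L$.

*Termination and size of the iterates.* If $|S|\le sk$, then (10) gives $R(S)\le\|\beta_S\|^2/\gamma\le\bar R$. Letting the tolerances in Proposition 2.3 tend to zero, we get $\Psi_\lambda\le\Psi_\Lambda\le\bar R$ everywhere. Each repetition increases $\Psi_\lambda(y)$ by at least $\eta^2\bar R/2$, so there are at most $2/\eta^2$ repetitions.

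Let $y$ be the final iterate and put $N=y^TMy+\lambda\Delta(y)$. From $\Psi_\lambda(y)\ge0$ we get $2\beta^Ty\ge N$, and hence $\bar R\ge\Psi_\lambda(y/2)\ge N/4$. Since $N\ge\|Ay\|^2+(\lambda-\gamma)\Delta(y)$, both $\|Ay\|^2$ and $\Delta(y)$ are $O(\bar R)$. So are $\|Ax^*\|^2=R^*$ and $\|x^*\|^2\le R^*/\gamma$.

*Approximate stationarity.* Put $r=\beta-My$. The stopping rule implies that, for every $d\in\mathbb R^n$,
$$
2r^Td-\|Ad\|^2-\lambda\big(\Delta(y+d)-\Delta(y)\big)\le\eta^2\bar R.
$$
The choice $d=-\eta y$ yields
$$
\beta^Ty\ge y^TMy+\lambda\Delta(y)-O(\eta)\bar R.\tag{13}
$$
The choice $d=\eta x^*$, together with the triangle inequality for $\sqrt\Delta$, yields
$$
2r^Tx^*\le2\lambda\sqrt{\Delta(y)}\,\|x^*\|+O(\eta)\bar R\le\frac{\lambda^2}\gamma\Delta(y)+\gamma\|x^*\|^2+O(\eta)\bar R.\tag{14}
$$
Both estimates remain valid if the algorithm uses a rational number in $[\lambda,\lambda+\eta]$ in place of $\lambda$.

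*An upper bound on $R^*$.* By (14) and Proposition 3.2,
$$
\begin{aligned}
R^*&=2r^Tx^*-\gamma\|x^*\|^2+y^TMy-(x^*-y)^TM(x^*-y)\\
&\le y^TMy+\Big(\kappa+\frac{\lambda^2}\gamma\Big)\Delta(y)+O(\eta)\bar R.
\end{aligned}\tag{15}
$$

*The value after rounding.* Put $w=\gamma/\lambda$ and $Q=y^TMy+\Lambda\Delta(y)$. By (12), $\lambda^2-2\Lambda\lambda+\gamma(\Lambda-\kappa)=0$, which is equivalent to
$$
\kappa+\frac{\lambda^2}\gamma-\Lambda=\frac{2(\lambda-\Lambda)}w.
$$
Using (13), then this identity and (15), we find
$$
\begin{aligned}
\Psi_\Lambda\big((2-w)y\big)&=2(2-w)\beta^Ty-(2-w)^2Q\\
&\ge w(2-w)\Big[Q+\frac{2(\lambda-\Lambda)}w\Delta(y)\Big]-O(\eta)\bar R\\
&\ge w(2-w)R^*-O(\eta)\bar R.
\end{aligned}
$$
Proposition 2.3 with $\tau=2-w$ transfers this bound to $\mathbb ER(S)$, with a further loss of $O(\eta)\bar R$. Since $\bar R\le skR^*/\gamma$, it suffices to take $\eta$ to be a small constant times $\varepsilon/k$.

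Finally, as $t\to\infty$, we have $L\to1$ and $\kappa\to0$. When $\kappa=0$, $w=1-\sqrt{1-\gamma/\Lambda}$, so the ratio tends to $\gamma/\max\{\gamma,1/s\}=\min\{1,s\gamma\}$. ∎

**Corollary 3.4.** *If $\gamma_{2k}\ge\gamma>0$, then one-per-group selection and best subset selection can be approximated within $\alpha(\gamma)-\varepsilon$ in randomized polynomial time. Moreover, $\alpha(\gamma)>1-e^{-\gamma}$ and $\alpha(\gamma)\ge25\gamma/27$.*

*Proof.* Take $s=1$, $t=2$ and $L=1$. Then $\lambda=1+\sqrt{1-\gamma^2}$ and $(1-w)^2=2(1-\gamma)/\lambda$, which gives (4). We also have $\gamma=2w/(1+w^2)$. Therefore $(1-w)^2<e^{-2w}\le e^{-\gamma}$, and
$$
\alpha(\gamma)/\gamma=1-w(1-w)^2/2\ge25/27.\qquad∎
$$

## 4. Optimality of the approximation ratios

### 4.1. A reduction from Label Cover

A Label Cover instance consists of a bipartite graph, a finite label set $\mathcal L$, and a map $\pi_{e,v}:\mathcal L\to\mathcal L$ for each edge $e$ and each endpoint $v$ of $e$. Labels $a$ at $u$ and $a'$ at $v$ satisfy the edge $e=uv$ if $\pi_{e,u}(a)=\pi_{e,v}(a')$.

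We use the following consequence of the PCP and parallel repetition theorems [4, 23]; see [11] for biregularity. For every $\eta>0$ there is a label set for which it is NP-hard to distinguish biregular instances in which some labeling satisfies all edges from those in which no labeling satisfies more than an $\eta$ fraction of the edges.

We may assume that the graph is regular. If the two degrees are $d_1$ and $d_2$, replace each vertex of degree $d_i$ by $d_i$ copies, and each edge by a complete bipartite graph with the same constraint. All degrees become $d_1d_2$. Choosing a random copy of each vertex shows that the optimal fraction is unchanged. By taking disjoint copies, we may also assume that the number of vertices exceeds any given constant.

**Proposition 4.1.** *Fix rationals $s\ge1$, $\gamma\in[0,1)$, $\sigma>0$ and $0<\xi<(1-\gamma)/(3s)$, and put $\rho=\gamma+\xi+\sigma$. For instances with $k$ groups, unit columns, $A^TA\succeq\gamma I$ and $\|b\|^2=k/\sigma$, it is NP-hard to distinguish between the following cases.*

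1. *The maximum of $G$ over all $k$-sparse vectors is $k/\rho$. It is attained by a one-per-group vector $x^*$ with $\|Ax^*\|^2=\rho\|x^*\|^2$.*
2. *Every $S$ with $|S|\le sk$ satisfies $R(S)\le k/(\sigma+1/s-3\xi)$.*

*Proof.* Choose an integer $r$ and then $\eta>0$ such that $2s/r+r^2\eta\le\xi^2$. Take a $d$-regular Label Cover instance for this $\eta$, with $k\ge\sigma/\xi$ vertices. The features are the pairs $(v,a)$ of a vertex and a label, grouped by vertex.

Let $D$ have rows indexed by pairs of an edge and a label. For each edge $e$ at $v$, column $(v,a)$ has the entry $\chi_v/\sqrt d$ in row $(e,\pi_{e,v}(a))$, where $\chi_v=\pm1$ records the side of $v$. Its other entries are zero. Define $E$ by $(Ex)_v=\sum_ax_{v,a}$, and put $\nu=1-\gamma-\xi-\sigma/k>0$. Set
$$
A=\begin{bmatrix}\sqrt\gamma\,I\\ \sqrt\nu\,D\\ \sqrt\xi\,E\\ \sqrt{\sigma/k}\;\mathbf 1^T\end{bmatrix},\qquad
b=\begin{bmatrix}0\\0\\0\\ \sqrt{k/\sigma}\end{bmatrix}.\tag{16}
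$$
The columns have unit norm, $A^TA\succeq\gamma I$ is rational, and $\beta=\mathbf 1$. For any $\vartheta>0$,
$$
\|Ax\|^2\ge\vartheta(\mathbf 1^Tx)^2/k\quad\Longrightarrow\quad G(x)\le k/\vartheta.\tag{17}
$$

Suppose first that some labeling satisfies all edges. For every $k$-sparse $x$, both $\|x\|^2$ and $\|Ex\|^2$ are at least $(\mathbf 1^Tx)^2/k$. Thus $G(x)\le k/\rho$ by (17). The indicator vector $x^0$ of the labeling has $Dx^0=0$ and $\|Ax^0\|^2=\rho k$. Hence $x^*=x^0/\rho$ gives case 1.

Suppose next that no labeling satisfies more than an $\eta$ fraction of the edges. Let $|S|\le sk$, and put $S_v=\{a\mid(v,a)\in S\}$. Call an edge $e=uv$ *clean* if
$$
|S_u|\le r,\qquad|S_v|\le r,\qquad\pi_{e,u}(S_u)\cap\pi_{e,v}(S_v)=\emptyset.
$$
At most $sk/r$ vertices have $|S_v|>r$. By regularity, they meet at most a $2s/r$ fraction of the edges. Every other edge that is not clean is satisfied with probability at least $1/r^2$ when labels are drawn uniformly from the nonempty sets $S_v$. Such edges form at most an $r^2\eta$ fraction. So if $\phi_v$ is the fraction of edges at $v$ that are not clean, then
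$$
\|\phi\|^2\le\sum_v\phi_v\le k\xi^2.
$$

For each clean edge $e$, each endpoint $v$ and each $a'\in\pi_{e,v}(S_v)$, put $z_{e,a'}=\chi_v/\sqrt d$. Set the other entries of $z$ to zero. Disjointness makes $z$ well defined. We have $\|z\|^2\le|S|\le sk$, and $(D^Tz)_{v,a}=1-\phi_v$ for every $(v,a)\in S$. Thus every $x$ supported on $S$ satisfies
$$
\mathbf 1^Tx=z^TDx+\phi^TEx.
$$
By the Cauchy–Schwarz inequality,
$$
(\mathbf 1^Tx)^2\le k\Big(\frac s\nu+\xi\Big)\big(\nu\|Dx\|^2+\xi\|Ex\|^2\big).
$$
Now use $(s/\nu+\xi)^{-1}\ge\nu/s-\xi$, $\|x\|^2\ge(\mathbf 1^Tx)^2/(sk)$ and $\gamma+\nu\ge1-2\xi$. They give
$$
\|Ax\|^2\ge\Big(\sigma+\frac{\gamma+\nu}s-\xi\Big)\frac{(\mathbf 1^Tx)^2}k\ge\Big(\sigma+\frac1s-3\xi\Big)\frac{(\mathbf 1^Tx)^2}k.
$$
Case 2 follows from (17). ∎

### 4.2. Matching lower bounds

**Theorem 4.2.** *Fix rationals $s\ge1$, $0\le\gamma<1/s$, $\rho>\gamma$ and $\varepsilon>0$. Consider one-per-group selection or best subset selection, restricted to instances with $A^TA\succeq\gamma I$ that have a solution with $\|Ax^*\|^2=\rho\|x^*\|^2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a set $S$ with*
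$$
|S|\le sk,\qquad R(S)\ge\Big(\frac\rho{\rho+1/s-\gamma}+\varepsilon\Big)R^*.
$$
*Unless $\mathrm{RP}=\mathrm{NP}$, no randomized polynomial-time algorithm attains this value in expectation. In particular, under the sole hypothesis $A^TA\succeq\gamma I$, the ratio $s\gamma+\varepsilon$ is NP-hard.*

*Proof.* Apply Proposition 4.1 with $\sigma=\rho-\gamma-\xi$ and $\xi$ small. In case 1 the instance satisfies the hypotheses, and $R^*=k/\rho$ for both problems. The algorithm then returns a set of value at least
$$
\frac k{\rho+1/s-\gamma}+\frac{\varepsilon k}\rho.
$$
In case 2 every allowed set has value at most $k/(\rho+1/s-\gamma-4\xi)$. For small $\xi$, this is smaller by a constant multiple of $k$, so the algorithm distinguishes the two cases.

Since $R(S)\le k/\sigma$ always, a guarantee in expectation distinguishes them with constant probability and one-sided error. For the last statement, take $\rho$ close to $\gamma$. ∎

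The same instances show that the integrality gap in Proposition 2.1 is also the limit for all polynomial-time algorithms.

**Theorem 4.3.** *Let $h=\frac12\|\cdot-b\|^2$ and $c=0$. For every rational $\lambda>0$, it is NP-hard to approximate $v_1(\lambda)$ within any constant factor smaller than $1+1/(2\lambda)$.*

*Proof.* Use (16) with $s=1$ and $\gamma=2\lambda/(1+2\lambda)$. Delete the first block of rows, and divide the rest of $A$ and $b$ by $\sqrt{1-\gamma}$. The columns again have unit norm. On one-per-group vectors, the objective of (2) equals $(k/\sigma-G(x))/(2(1-\gamma))$, where $G$ refers to (16). The values of $v_1(\lambda)$ in the two cases of Proposition 4.1 therefore differ by a factor of at least
$$
\frac{1/\sigma-1/(\sigma+1-3\xi)}{1/\sigma-1/(\sigma+\gamma+\xi)}=\frac{1-3\xi}{\gamma+\xi}\cdot\frac{\sigma+\gamma+\xi}{\sigma+1-3\xi}.
$$
As $\sigma\to\infty$ and $\xi\to0$, this tends to $1/\gamma=1+1/(2\lambda)$. ∎

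## 5. Conclusion

We have determined the approximability of least squares feature selection in terms of the smallest eigenvalue of the correlation matrix and the permitted enlargement of the model. The threshold $\min\{1,s\gamma\}$ is the same for groups, cardinality constraints and general matroids. It is attained by rounding the exclusive lasso or its matroid analogue.

For sparse eigenvalues, our bounds meet only as $t\to\infty$. Under $\gamma_{2k}\ge\gamma$ and with $s=1$, the threshold for partition matroids lies between $\alpha(\gamma)$ and $\gamma$, which differ by a factor of at most $27/25$. Its exact value remains open, as does the question of whether $\alpha(\gamma)$ is attainable for every matroid.

## References

1. N. Anari, S. Oveis Gharan and C. Vinzant, Log-concave polynomials I: Entropy and a deterministic approximation algorithm for counting bases of matroids, *Duke Math. J.* 170 (2021).
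2. N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid, *Ann. of Math.* 199 (2024).
3. A. Argyriou, R. Foygel and N. Srebro, Sparse prediction with the $k$-support norm, *NIPS*, 2012.
4. S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM* 45 (1998).
5. A. Asadpour, M. Goemans, A. Mądry, S. Oveis Gharan and A. Saberi, An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem, *Oper. Res.* 65 (2017).
6. K. Axiotis and M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, *J. Mach. Learn. Res.* 22 (2021).
7. F. Campbell and G. I. Allen, Within group variable selection through the exclusive lasso, *Electron. J. Stat.* 11 (2017).
8. L. Chen, M. Feldman and A. Karbasi, Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy?, *ICML*, 2018.
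9. A. Çivril, A note on the hardness of sparse approximation, *Inform. Process. Lett.* 113 (2013).
10. A. Das and D. Kempe, Approximate submodularity and its applications: Subset selection, sparse approximation and dictionary selection, *J. Mach. Learn. Res.* 19 (2018).
11. U. Feige, A threshold of $\ln n$ for approximating set cover, *J. ACM* 45 (1998).
12. D. Foster, H. Karloff and J. Thaler, Variable selection is hard, *COLT*, 2015.
13. A. Frangioni and C. Gentile, Perspective cuts for a class of convex 0–1 mixed integer programs, *Math. Program.* 106 (2006).
14. K. Fujii, Approximation guarantees of local search algorithms via localizability of set functions, *ICML*, 2020.
15. S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, *Math. Oper. Res.* 5 (1980).
16. D. Gregoratti, X. Mestre and C. Buelga, Exclusive group lasso for structured variable selection, arXiv:2108.10284.
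17. M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
18. M. Lin, Y. Yuan, D. Sun and K.-C. Toh, A highly efficient algorithm for solving exclusive lasso problems, arXiv:2306.14196.
19. B. K. Natarajan, Sparse approximate solutions to linear systems, *SIAM J. Comput.* 24 (1995).
20. G. Obozinski and F. Bach, Convex relaxation for combinatorial penalties, arXiv:1205.1240.
21. R. I. Oliveira, The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties, arXiv:1312.2903.
22. M. Pilanci, M. J. Wainwright and L. El Ghaoui, Sparse learning via Boolean relaxations, *Math. Program.* 151 (2015).
23. R. Raz, A parallel repetition theorem, *SIAM J. Comput.* 27 (1998).
24. A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.
25. S. Shalev-Shwartz, N. Srebro and T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, *SIAM J. Optim.* 20 (2010).
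26. T. Thiery and J. Ward, Two-sided weak submodularity for matroid constrained optimization and regression, *COLT*, 2022.
27. W. Xie and X. Deng, Scalable algorithms for the sparse ridge regression, *SIAM J. Optim.* 30 (2020).
28. Y. Zhou, R. Jin and S. C. H. Hoi, Exclusive lasso for multi-task feature selection, *AISTATS*, 2010.
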